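\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cM}{\mathcal{M}}

\title{Offline Reinforcement Learning without Trusting Stationarity:\\ The Optimal Cost of a Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular offline reinforcement learning with horizon $H$ and minimal coverage $d_m$, stationary transitions reduce the number of episodes needed for an $\epsilon$-optimal policy from $H^3/(d_m\epsilon^2)$ to $H^2/(d_m\epsilon^2)$. The smaller bound says nothing if the transitions drift. We study learners that may abstain but must not return a bad policy on \emph{any} MDP, and ask how much data they need when the MDP happens to be stationary. With $S$ states and $A$ actions, the answer is
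\[
\widetilde\Theta\Big(\frac{H^2}{d_m\epsilon^2}\,\min\big\{\sqrt{HSA},\,H\big\}\Big).
\]
The horizon exponent is thus $5/2$ for fixed $S$ and $A$, and stationarity saves nothing in the worst case once $SA\ge H$. We also determine the rate under a concentrability bound $C$, where the certificate can be free. Given a candidate model, $O(CH^{5/2}\sqrt{SA}/\epsilon^2)$ episodes suffice to verify its optimal policy at constant confidence, which is optimal up to a constant when $A\le HS$. With a generative model, the certificate costs only logarithmic factors. Simulators and well-covered offline data, whose learning rates agree, are therefore separated by a factor as large as $H$.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) selects a policy from logged episodes. The policy cannot be tried before it is deployed, so much depends on the guarantee that comes with it, and on the assumptions behind that guarantee.

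One of the most valuable assumptions is \emph{stationarity}: the transition kernel is the same at all $H$ steps. Without it, $\widetilde\Theta(H^3/(d_m\epsilon^2))$ episodes are needed in a tabular Markov decision process (MDP), where $d_m$ is the smallest marginal state-action probability of the behavior policy \citep{ybw-a}. \citet{ybw-b} obtained $\widetilde\Theta(H^2/(d_m\epsilon^2))$ for stationary transitions by pooling observations across steps. Later work refined this rate \citep{ren,yw21}.

These algorithms must be told that pooling is legitimate. In practice a patient ages during a treatment and a machine wears during a run. Very little drift is needed to do harm: a change of order $\epsilon/H^2$ in a few transition probabilities per step can make the pooled solution more than $\epsilon$ suboptimal. One would like to pool the data and then use the data to confirm that the resulting policy is good. This leads to the question:
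\begin{quote}
\emph{How many episodes does it take to benefit from stationarity without assuming it?}
\end{quote}

\paragraph{Our contributions.}
We call a learner \emph{sound} if it may abstain but rarely returns a policy that is not $\epsilon$-optimal, whether or not the MDP is stationary. We find how much data a sound learner needs in order to answer on stationary MDPs. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item We give an algorithm, Off-Policy Pooling with Audit (OPPA), that needs $\widetilde O(H^{5/2}\sqrt{SA}/(d_m\epsilon^2))$ episodes, and fewer under a concentrability bound (Theorem~\ref{thm:upper}). To our knowledge, this is the first optimality certificate that is valid for all finite-horizon MDPs and beats the $H^3$ rate on all stationary ones when $SA\ll H$.
\item We prove a lower bound that determines the rate, up to logarithms, jointly in the horizon, the numbers of states and actions, both coverage parameters and the accuracy (Theorem~\ref{thm:lower}, Corollary~\ref{cor:main}). Its main term holds at a single stationary MDP that is disclosed to the learner in advance.
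\item We show that a candidate model of any origin, such as a simulator, can have its optimal policy verified from a number of episodes that is sublinear in $S$ (Theorem~\ref{thm:candidate}). At constant confidence, this bound has no logarithmic factors.
\item We show that soundness is nearly free with a generative model (Theorem~\ref{thm:gen}), whereas online it costs the whole factor $H$ (Proposition~\ref{prop:online}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Leading terms for small $\epsilon$, up to logarithms, in units of $H^2/\epsilon^2$ episodes. An episode counts as $H$ simulator calls. The middle column is the subject of this paper, and each of its entries is tight. The outer columns are the learning rates, for reference.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Access & Stationarity assumed & Stationarity true, not assumed & General MDP\\
\midrule
Offline, coverage $d_m$ & $1/d_m$ & $\min\{\sqrt{HSA},H\}/d_m$ & $H/d_m$\\
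Offline, concentrability $C$ & $CS$ & $CS+C\min\{\sqrt{HSA},HS\}$ & $HCS$\\
Generative model & $SA$ & $SA$ & $HSA$\\
Online & $SA$ & $HSA$ & $HSA$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Sharp learning rates are known under concentrability \citep{lscw}, with a generative model \citep{azar,sidford,clz}, and online \citep{menard,domingues,zjd,zhou}. Those that gain from stationarity take it as given. The policy certificates of \citet{dann} are likewise valid within the model class for which the algorithm is built. Tests of time-homogeneity go back to \citet{ag}, and \citet{lswf} test stationarity of the optimal $Q$-function in offline RL. \citet{bcb} study adaptive estimation and control in offline contextual MDPs without stationarity. We are not aware of earlier work that determines the sample cost of excluding every departure from stationarity that could spoil the returned policy.

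Our techniques have several sources. In regression, honest confidence sets adapt only down to a testing rate \citep{kcli,baraud}, and our results exhibit this phenomenon in RL. Quadratic statistics and mixture lower bounds are standard in testing \citep{ingster,adk}. Verification that is cheaper than learning appears in \citet{grsy}, and sublinear value estimation for contextual bandits in \citet{kong}. Our hard instance hides a path in a layered graph, in the spirit of \citet{maze}. The learning stage of OPPA is the variance reduction of \citet{sidford} and \citet{ybw-b}, and our variance bounds follow the total-variance argument of \citet{azar}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:upper} presents OPPA, and Section~\ref{sec:lower} its optimality. Section~\ref{sec:disc} discusses other forms of access. Complete proofs are in the appendix.

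\section{Preliminaries}\label{sec:prelim}

An MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $\nu$. We index the $D:=HSA$ step-state-action triples by $i=(h,s,a)$. Triple $i$ has a known reward $r_i\in[0,1]$ and an unknown next-state distribution $P_i$. The MDP is \emph{stationary} if $P_{(h,s,a)}$ does not depend on $h$. For a distribution $p$ and a function $f$, we write $pf$ for the mean of $f$ under $p$.

A policy $\pi$ visits triple $i$ with probability $d_i^\pi$, and its value is $v^\pi=\sum_i d_i^\pi r_i$. Let $v^\star=\max_\pi v^\pi$. The policy is $\epsilon$-optimal if $v^\star-v^\pi\le\epsilon$. Throughout, $\delta\in(0,1/10]$ and $\iota:=\log(2D/\delta)$. The symbols $c,c_1,c_2,\dots$ denote positive universal constants, and $\lesssim$ hides such a constant.

\subsection{Offline learning with a certificate}

An \emph{instance} is an MDP together with a behavior policy $\mu$. The learner receives $n$ independent episodes generated by $\mu$. It returns either a policy or the symbol $\bot$, meaning that it abstains.

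\begin{definition}
A learner is \emph{sound} on a set of instances if, on each of them, the probability that it returns a policy that is not $\epsilon$-optimal is at most $\delta$. It is \emph{complete} on a set of instances if, on each of them, it abstains with probability at most $\delta$.
\end{definition}

Lower bounds for such learners also apply to algorithms that report a confidence bound on their own suboptimality: abstain when that bound exceeds $\epsilon$. They apply to sequential stopping rules too: abstain if the rule has not stopped after $n$ episodes.

\paragraph{Assumption on data coverage.}
Certifying a policy means ruling out better ones, so we use coverage conditions that involve all policies.

\begin{assumption}\label{ass}
The instance belongs to the class $\cM(C,d_m)$ defined by
\[
d_i^\mu\ge d_m\quad\text{and}\quad d_i^\pi\le C\,d_i^\mu\qquad\text{for all triples $i$ and policies $\pi$.}
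\]
The learner knows $C$ and $d_m$, and $C\le1/d_m$. We write $\Lambda:=\min\{1/d_m,\,CS\}$.
\end{assumption}

The choice $d_m=0$ gives concentrability alone. The choice $C=1/d_m$ makes the second condition redundant, and gives the class in the lower bound of \citet{ybw-b}.\footnote{Their upper bound takes the minimum only over positive marginals. Under that convention stationarity cannot improve the rate in general, because appending the step to the state makes any MDP stationary without changing the minimum.} Every instance in the class has $C\ge A$ and $d_m\le1/(SA)$.

\section{Pooling with an audit}\label{sec:upper}

\subsection{What has to be checked}

Fix a table $Q$ with $0\le Q_{(h,s,a)}\le H-h+1$. Let $V_h(s)=\max_aQ_{(h,s,a)}$ and $V_{H+1}=0$, and let $\pi_Q$ be the greedy policy. For $i=(h,s,a)$ define
\begin{equation}\label{eq:defs}
X_i(s')=r_i+V_{h+1}(s')-Q_i,\qquad b_i=P_iX_i,\qquad w_i=\Var_{P_i}(V_{h+1})+H .
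\end{equation}
Thus $b_i$ is the Bellman residual of $Q$ in the true MDP, and $|X_i|\le H$.

\begin{lemma}\label{lem:res}
If $\sum_id_i^\pi b_i^2/w_i\le\zeta^2$ for every policy $\pi$, then $v^\star-v^{\pi_Q}\le12H\zeta$ and $|v^\star-\nu V_1|\le6H\zeta$.
\end{lemma}

Suppose each triple has $m$ samples. Separate confidence intervals for the $b_i$ certify $\zeta^2\approx H/m$, which is the $H^3$ rate. However, the sum $\sum_ib_i^2/w_i$ can be estimated near zero with error about $\sqrt D/m$, although no single term is known accurately. The audit uses this saving.

\subsection{The OPPA algorithm}

\paragraph{Batches.}
Given positive integers $m_i$, a \emph{batch} consists of $m_i$ independent draws from $P_i$ for each $i$. Appendix~\ref{app:episodes} extracts batches from episodes, with $m_i$ proportional to an estimate of $d_i^\mu$. A batch gives an empirical distribution $\widehat P_i$ and a pooled distribution
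\[
\widetilde P_{(h,s,a)}=\frac1{N_{(h,s,a)}}\sum_{h'}m_{(h',s,a)}\widehat P_{(h',s,a)},
\qquad N_{(h,s,a)}=\sum_{h'}m_{(h',s,a)} .
\]
Put $\kappa_i=1/N_i+1/(Hm_i)$, $J=\lceil\log_3H\rceil+1$ and $R=\lceil8\log(8/\delta)\rceil$. Algorithm~\ref{alg} uses $L=2J+1+2R\lesssim\iota$ independent batches.

\begin{algorithm}[t]
\caption{OPPA: Off-Policy Pooling with Audit}\label{alg}
\smallskip
\textbf{Stage 1: learning.} Set $V^{(0)}=0$. For $j=1,\dots,J$, take $\widetilde P$ and $\widehat P$ from two different fresh batches. For $h=H,\dots,1$, and for each triple $i$ at step $h$, set
\[
Q^{(j)}_i=\mathrm{clip}_{[0,H-h+1]}\Big\{r_i+\widetilde P_iV^{(j-1)}_{h+1}+\widehat P_i\big(V^{(j)}_{h+1}-V^{(j-1)}_{h+1}\big)\Big\},
\]
where $V^{(j)}$ is the greedy value of $Q^{(j)}$. Let $Q=Q^{(J)}$ and $V=V^{(J)}$.

\smallskip
\textbf{Stage 2: audit.} From one fresh batch compute
\[
\widehat w_i=\Var_{\widehat P_i}(V_{h+1})+H,\qquad
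\widetilde w_i=\Var_{\widetilde P_i}(V_{h+1})+H,\qquad
\widetilde b_i=\widetilde P_iX_i .
\]
From each of $2R$ further batches compute the vector $Y$ with entries
\[
Y_i=\sqrt{m_i/\widehat w_i}\;(\widehat P_i-\widetilde P_i)V_{h+1}.
\]
Pair up these vectors, and let $T$ be the median of the $R$ inner products.

\smallskip
\textbf{Output.} Return $\pi_Q$ if the following three conditions hold, and $\bot$ otherwise:
\[
\text{(i) }\widetilde w_i\le4\widehat w_i\ \ \forall i;\qquad
\text{(ii) }\widetilde b_i^{\,2}\le c_1\widehat w_i\iota\kappa_i\ \ \forall i;\qquad
\text{(iii) }T\le120\sqrt D .
\]
\end{algorithm}

\paragraph{Design choices.}
Stage 1 pools only the reference term. The correction at step $h$ uses data from step $h$ alone, so it is independent of $V^{(j)}_{h+1}$. This plays the role of the fresh samples in the finite-horizon algorithm of \citet{sidford}.

Stage 2 splits each residual into a pooled part and a drift part. The pooled part is checked entry by entry in (ii). Only the drift enters the quadratic statistic (iii). If the whole residual were squared and summed, the estimation error of Stage 1 would be counted at all $SA$ pairs, and the rate would be suboptimal for large state spaces.

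\subsection{Guarantee}

\begin{theorem}[Episode complexity of OPPA]\label{thm:upper}
Let $\epsilon\le1$ if $\Lambda=1/d_m$, and $\epsilon\le H^{-3}$ otherwise. If
\[
n\ \ge\ c_2\,\frac{H^2\iota}{\epsilon^2}\Big(\iota\Lambda+C\sqrt{HSA}\Big),
\]
then OPPA is sound on $\cM(C,d_m)$ and complete on its stationary members. When it is run with $C=1/d_m$, it is sound on every instance, including those that violate Assumption~\ref{ass}.
\end{theorem}

\begin{proof}[Proof sketch]
Under stationarity, Stage 1 contracts to a table with $b_i^2/w_i\lesssim\iota\kappa_i$, and $\E Y=0$, so all checks pass. In an arbitrary MDP, check (i) ensures $\|\Cov Y\|_F\lesssim\sqrt D$. Check (iii) then certifies $\|\E Y\|^2\lesssim\sqrt D$. Together with (ii), this gives the hypothesis of Lemma~\ref{lem:res}. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\section{The optimal cost of a certificate}\label{sec:lower}

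\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $S\ge4$, $A\ge6$, $H\ge4\log_2S$, $C\ge12A$, $d_m\le1/(12SA)$ and $\epsilon\le H/400$.
\begin{enumerate}
\item[(a)] There is a stationary instance $I_0\in\cM(C,d_m)$ such that every learner that is sound on $\cM(C,d_m)$ and complete on $\{I_0\}$ needs
\[
n\ \ge\ c_3\,\frac{H^2}{\epsilon^2}\min\big\{C\sqrt{HSA},\,H\Lambda\big\}.
\]
\item[(b)] Every learner that is sound and complete on the stationary members of $\cM(C,d_m)$ needs $n\ge c_3H^2\Lambda/\epsilon^2$.
\end{enumerate}
\end{theorem}

Part (a) is the new obstruction. It applies to any structural hypothesis that $I_0$ satisfies, including the hypothesis that the instance is exactly $I_0$. Part (b) is the usual learning bound, included for our two-parameter class.

\begin{proof}[Proof sketch]
The states of $I_0$ form parallel lanes. In each lane the state records the last few binary choices of the agent, so a policy can follow exponentially many paths. An alternative picks one path per lane. At each step of that path it improves one action and worsens a paired action by the same amount. A policy that knows the path collects every improvement. Two independent alternatives rarely overlap, and their overlaps have random signs, so the mixture of alternatives is hard to distinguish from $I_0$. See Appendix~\ref{app:lower}.
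\end{proof}

\begin{corollary}[Main result]\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower}, and for $\epsilon$ as in Theorem~\ref{thm:upper}, the least $n$ at which a learner can be sound on $\cM(C,d_m)$ and complete on its stationary members is
\[
\widetilde\Theta\left(\frac{H^2}{\epsilon^2}\Big[\Lambda+\min\big\{C\sqrt{HSA},\,H\Lambda\big\}\Big]\right).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $C\sqrt{HSA}\le H\Lambda$, use OPPA. Otherwise use a learner for general MDPs and never abstain. For $\epsilon\le1$, such a learner finds an $\epsilon$-optimal policy with probability $1-\delta$ from $\widetilde O(H^3/(d_m\epsilon^2))$ episodes \citep[Theorem 3.3]{ybw-b}. Another does so from $\widetilde O(H^3SC/\epsilon^2)$ episodes whenever a deterministic optimal policy satisfies $d_i^{\pi^\star}\le Cd_i^\mu$ for all $i$ \citep{lscw}.
\end{proof}

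\paragraph{Three regimes.}
If $C\sqrt{HSA}\le\Lambda$, soundness costs only logarithmic factors. Under concentrability alone, this happens when $S\ge HA$. If $C\sqrt{HSA}\ge H\Lambda$, stationarity is of no use to a sound learner in the worst case. Under $d_m$-coverage alone, this happens when $SA\ge H$. Between these regimes the rate is $CH^{5/2}\sqrt{SA}/\epsilon^2$.

\subsection{Verifying a given model}

The term $\Lambda$ pays for learning a model. If a candidate instance is supplied, including its behavior policy, this term disappears.

\begin{theorem}\label{thm:candidate}
Let $\epsilon\le\sqrt H$, and let $\bar I$ be any instance, stationary or not. There is a learner that is sound on $\cM(C,0)$, is complete on $\{\bar I\}$, and uses
\[
n\ \le\ c_4\,\frac{CH^2\sqrt{HSA}}{\epsilon^2}\log\frac1\delta
\]
episodes. Whenever it answers, it returns an optimal policy of $\bar I$.
\end{theorem}

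For fixed $\delta$ and $A\le HS$, this matches Theorem~\ref{thm:lower}(a) up to a constant. When $S$ is large, most triples are never observed, so the weights $w_i$ cannot be estimated. The proof takes its weights from the candidate and validates them in aggregate with a second quadratic statistic (Appendix~\ref{app:candidate}).

\section{Discussions}\label{sec:disc}

The proofs for this section are in Appendix~\ref{app:disc}.

\paragraph{A behavior policy is weaker than a simulator.}
\citet{ybw-b} view the behavior policy as a stand-in for a generative model, and their rates match the generative ones when $d_m\asymp1/(SA)$. For certificates this correspondence fails.

\begin{theorem}\label{thm:gen}
Let $\epsilon\le1$. Given a simulator that samples from any $P_i$, there is a learner that is sound on all MDPs, is complete on stationary MDPs, and makes $\widetilde O(H^3SA/\epsilon^2)$ calls.
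\end{theorem}

With $C=1/d_m=12SA$, an offline learner needs $\min\{\sqrt{HSA},H\}$ times as many transitions, up to logarithms. The reason is that a simulator can examine a few random steps very closely, while episodes supply the same number of samples at every step.

\paragraph{Online access does not replace a simulator.}
The construction of \citet{domingues} can be centered at a stationary MDP. This gives the following bound, whose rate is attained for general MDPs and small $\epsilon$ by \citet{menard}.

\begin{proposition}\label{prop:online}
Let $S,A,H,\epsilon$ be as in Theorem~\ref{thm:lower}. An online learner that is sound on all MDPs and complete on stationary MDPs needs $\Omega(H^3SA/\epsilon^2)$ episodes.
\end{proposition}

\paragraph{Performing well is cheaper than knowing it.}
Without a certificate, adapting to stationarity costs only logarithmic factors.

\begin{proposition}\label{prop:adapt}
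Let $d_m>0$. A single offline learner has the following guarantees on $\cM(1/d_m,d_m)$, with probability $1-\delta$. On stationary instances, its suboptimality is $\widetilde O(\sqrt{H^2/(nd_m)})$ once $n\ge\widetilde O(H^2/d_m)$. On all instances, it is $\widetilde O(\sqrt{H^3/(nd_m)})$ once $n\ge\widetilde O(H^3/d_m)$.
\end{proposition}

There is therefore a range of sample sizes, spanning a factor of up to $H$, in which this learner is $\epsilon$-optimal on every stationary instance, yet no sound learner can answer on all of them.

\section{Conclusion}

We determined how much of the factor-$H$ gain from stationarity survives when the returned policy must be reliable without that assumption. All of it survives with a simulator, and none of it online in the worst case. Offline, the answer is governed by the ratio $C\sqrt{HSA}/\Lambda$. Two questions remain open. Our matching upper bound needs $\epsilon\le1$, or $\epsilon\le H^{-3}$ under concentrability alone, while the lower bound holds up to $\epsilon$ of order $H$. We also require an answer only under exact stationarity. Requiring one under small, harmless drift is a tolerant testing problem, and it may have a different rate.

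\clearpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs for OPPA}\label{app:upper}

We prove Lemma~\ref{lem:res}, analyze OPPA on independent batches, and then obtain batches from episodes. The concentration tools are collected in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:res}}

Let $B=\max_\pi\sum_id_i^\pi|b_i|$ and $\gap_i=V_h(s)-Q_i\ge0$. Since $V_h(s)-P_iV_{h+1}=\gap_i+r_i-b_i$, telescoping gives, for every $\pi$,
\begin{equation}\label{eq:tel}
\sum_id_i^\pi(\gap_i+r_i)=\nu V_1+\sum_id_i^\pi b_i .
\end{equation}
The gaps vanish along $\pi_Q$. Hence
\begin{equation}\label{eq:sandwich}
\nu V_1-B\le v^{\pi_Q}\le v^\star\le\nu V_1+B .
\end{equation}
Next, use $V_{H+1}=0$, the inequality $x^2-y^2\le2H(x-y)_+$ for $x,y\in[0,H]$, and \eqref{eq:tel}:
\begin{align}
\sum_id_i^\pi\Var_{P_i}(V_{h+1})
&\le\sum_id_i^\pi\big[V_h(s)^2-(P_iV_{h+1})^2\big]\notag\\
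&\le2H\sum_id_i^\pi(\gap_i+r_i+|b_i|)\ \le\ 2H^2+4HB.\label{eq:var}
\end{align}
Thus $\sum_id_i^\pi w_i\le3H^2+4HB$, and Cauchy--Schwarz gives $B^2\le\zeta^2(3H^2+4HB)$. If $\zeta\le1$, then $B\le\sqrt3H\zeta+4H\zeta^2\le6H\zeta$, and \eqref{eq:sandwich} proves both claims. If $\zeta>1$, both claims are trivial.\qed

Inequalities \eqref{eq:sandwich} and \eqref{eq:var} hold for every admissible table $Q$. The whole argument also applies to the process started at any step and state.

\subsection{Analysis with independent batches}

\begin{proposition}\label{prop:batch}
Suppose $\kappa_i\le c/(H^3\iota)$ for all $i$, where $c$ is a small enough constant. With probability at least $1-\delta/2$, both of the following hold.
\begin{enumerate}
\item[(a)] If the MDP is stationary, then OPPA does not abstain, and
\begin{equation}\label{eq:stage1}
b_i^2/w_i\lesssim\iota\kappa_i\qquad\text{for all }i.
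\end{equation}
\item[(b)] In any MDP, if OPPA does not abstain, then
\[
v^\star-v^{\pi_Q}\lesssim H\Big(\iota\max_\pi\sum_id_i^\pi\kappa_i+\sqrt D\,\max_{\pi,i}\frac{d_i^\pi}{m_i}\Big)^{1/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The hypothesis gives $N_i\ge m_i\ge H^2\iota/c$, so Lemma~\ref{lem:conc} applies to every empirical distribution below. We use $O(D\iota)$ concentration events, each with failure probability at most $e^{-10\iota}$, and one application of Lemma~\ref{lem:quad}. We work on the event that all of them hold.

\textbf{Step 1: learning under stationarity.}
Let $u_j=\max_h\|V_h^{(j)}-V_h^\star\|_\infty$, and let $b^{(j)},w^{(j)}$ be the quantities \eqref{eq:defs} for $Q^{(j)}$. Clipping cannot enlarge a residual, so
\[
|b_i^{(j)}|\le\big|(P_i-\widetilde P_i)V^{(j-1)}_{h+1}\big|+\big|(P_i-\widehat P_i)(V^{(j)}_{h+1}-V^{(j-1)}_{h+1})\big| .
\]
The function $V^{(j-1)}$ is independent of both batches of round $j$. The function $V^{(j)}_{h+1}$ uses the unpooled batch only at steps after $h$. Lemma~\ref{lem:conc} and Hoeffding's inequality therefore give
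\[
|b_i^{(j)}|\lesssim\sqrt{w_i^{(j-1)}\iota/N_i}+(u_j+u_{j-1})\sqrt{\iota/m_i}
\lesssim(1+u_j+u_{j-1})\sqrt{w_i^{(j)}\iota\kappa_i}.
\]
The last step uses $(w_i^{(j-1)})^{1/2}\le(w_i^{(j)})^{1/2}+u_j+u_{j-1}$ and $w_i^{(j)}\ge H$.

Apply Lemma~\ref{lem:res} from every step and state, with $\zeta\lesssim\sqrt c\,(1+u_j+u_{j-1})/H$. For small $c$ this gives $u_j\le(1+u_j+u_{j-1})/4$, that is, $u_j\le(1+u_{j-1})/3$. Since $u_0\le H$, we get $u_j\le1/2+3^{-j}H$. Hence $u_{J-1},u_J\le3/2$, which proves \eqref{eq:stage1}.

\textbf{Step 2: the audit in an arbitrary MDP.}
Condition on $Q$. Let $P_i^\circ=\E\widetilde P_i$, $b_i^\circ=P_i^\circ X_i$ and $w_i^\circ=\Var_{P_i^\circ}(V_{h+1})+H$. By Lemma~\ref{lem:conc},
\begin{equation}\label{eq:event}
\tfrac12w_i\le\widehat w_i\le2w_i,\qquad
\tfrac12w_i^\circ\le\widetilde w_i\le2w_i^\circ,\qquad
|\widetilde b_i-b_i^\circ|\lesssim\sqrt{w_i^\circ\iota/N_i}.
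\end{equation}
Condition also on this batch, and suppose check (i) holds. Then $w_i^\circ\le8\widehat w_i$. The mean $\theta$ of $Y$ has entries
\[
\theta_i=\sqrt{m_i/\widehat w_i}\,(b_i-b_i^\circ).
\]
Write $Y=Y^{\rm u}-Y^{\rm p}$, where the two terms come from $\widehat P$ and $\widetilde P$. The covariance of $Y^{\rm u}$ is diagonal, with entries at most $w_i/\widehat w_i\le2$. The covariance of $Y^{\rm p}$ is block diagonal, with one block for each pair $(s,a)$. Each block has trace at most
\[
\sum_{h}\frac{m_i}{\widehat w_i}\cdot\frac{w_i^\circ}{N_i}\le8,\qquad i=(h,s,a),
\]
and hence Frobenius norm at most $8$. By Lemma~\ref{lem:frob}(a), $\|\Cov Y\|_F\le4\sqrt D+16\sqrt{SA}\le20\sqrt D$. Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:T}
\big|T-\|\theta\|^2\big|\le\tfrac12\|\theta\|^2+120\sqrt D .
\end{equation}

\textbf{Step 3: completeness.}
Under stationarity $P_i^\circ=P_i$, so $\theta=0$. Check (i) follows from \eqref{eq:event}. Check (ii) follows from \eqref{eq:stage1} and \eqref{eq:event} if $c_1$ is large enough. Check (iii) follows from \eqref{eq:T}.

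\textbf{Step 4: soundness.}
Suppose all checks pass. Then (i), (ii) and \eqref{eq:event} give $(b_i^\circ)^2\lesssim w_i\iota\kappa_i$. Check (iii) and \eqref{eq:T} give $\|\theta\|^2\le480\sqrt D$. For every $\pi$,
\[
\sum_id_i^\pi\frac{b_i^2}{w_i}
\le2\sum_id_i^\pi\frac{(b_i^\circ)^2}{w_i}+4\sum_i\frac{d_i^\pi}{m_i}\theta_i^2
\lesssim\iota\sum_id_i^\pi\kappa_i+\sqrt D\max_i\frac{d_i^\pi}{m_i}.
\]
Lemma~\ref{lem:res} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:episodes}

Split the data into two parts of $n_0=\lfloor n/2\rfloor$ episodes, and put $n'=n_0/(8L)$. Then $n'$ is at least a large constant times $H^2(\iota\Lambda+C\sqrt D)/\epsilon^2$. Let $\widehat d_i$ be the frequency of triple $i$ in the first part. It is used to choose the $m_i$, as described below. The learner cuts the first $Lm_i$ transitions from $i$ in the second part into $L$ batches. It abstains if some triple has too few transitions.

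To analyze this, attach to each triple an independent infinite i.i.d.\ sequence from $P_i$. Generate the second part by letting the $k$-th visit to $i$ read the $k$-th entry. Following the device of \citet{ybw-b}, consider a fictitious learner that reads the first $Lm_i$ entries whether or not the episodes reach them. Given the first part, its batches are exactly independent. The actual learner agrees with it unless it abstains for lack of transitions.

By Bernstein's inequality, with probability at least $1-\delta/2$ the frequency of every triple $i$ in each part is within $d_i^\mu/4+O(\iota/n_0)$ of $d_i^\mu$. Assume this event.

\textbf{Case 1: $\Lambda=1/d_m$.}
Take $m_i=\lceil n'\max\{\widehat d_i,d_m\}\rceil$. Then $n'd_i^\mu/2\le m_i\le4n'd_i^\mu$, and the second part contains at least $n_0d_i^\mu/2\ge Lm_i$ visits to $i$. Moreover,
\begin{equation}\label{eq:case1}
\kappa_i\le\frac2{Hn'd_m},\qquad \sum_id_i^\pi\kappa_i\le\frac{2\Lambda}{n'},\qquad\frac{d_i^\pi}{m_i}\le\frac{2C}{n'}.
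\end{equation}
Since $\epsilon\le1$, Proposition~\ref{prop:batch} applies and gives the theorem. If $C=1/d_m$, then \eqref{eq:case1} follows from $m_i\ge n'd_m$ alone. Soundness then holds on every instance.

\textbf{Case 2: $\Lambda=CS<1/d_m$.}
Let $t=2H^3\iota/c$, with $c$ from Proposition~\ref{prop:batch}. Call $(h,s)$ \emph{terminal} if $n'\widehat d_{(h,s,a)}<t$ for some $a$. Run OPPA on the MDP that stops, with no further reward, at terminal pairs. That is, set $V_h(s)=0$ there and omit their triples from all sums and checks. Lemma~\ref{lem:res} and Proposition~\ref{prop:batch} hold for this stopped MDP with the same proofs. The returned policy acts arbitrarily at terminal pairs.

For the remaining triples take $m_i=\lceil n'\widehat d_i\rceil\ge t$. Then $\kappa_i\le2/t$, as Proposition~\ref{prop:batch} requires. As in Case 1, $n'd_i^\mu/2\le m_i\le4n'd_i^\mu$, and there are enough transitions.

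Let $d_h^\pi(s)$ be the probability of state $s$ at step $h$. A policy can be modified to play any given action there, so
\begin{equation}\label{eq:state}
d_h^\pi(s)\le C\,d^\mu_{(h,s,a)}\qquad\text{for every }a.
\end{equation}
A terminal pair has an action with $d_i^\mu\le2t/n'$. By \eqref{eq:state}, stopping lowers the value of any policy by at most $2CSH^2t/n'$. This is at most $\epsilon/2$, because $\epsilon\le H^{-3}$ and $c_2$ is large.

At non-terminal pairs, \eqref{eq:state} gives $m_{(h,s,a)}\ge n'd_h^\pi(s)/(2C)$ for every $a$. Summing over the non-terminal steps of $s$ gives the same lower bound for $N_{(h,s,a)}$, with $\sum_{h'}d_{h'}^\pi(s)$ in place of $d_h^\pi(s)$. Therefore
\[
\sum_i\frac{d_i^\pi}{Hm_i}\le\frac{2CS}{n'},\qquad
\sum_i\frac{d_i^\pi}{N_i}\le\frac{2CS}{n'},\qquad
\frac{d_i^\pi}{m_i}\le\frac{2C}{n'} .
\]
Proposition~\ref{prop:batch} now gives completeness, and bounds the suboptimality in the stopped MDP by $\epsilon/2$.\qed

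\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A family of instances}

The hypotheses give $H\ge8$, $\Lambda\ge12SA$ and $1\le\Lambda/C\le S$. Put $\tau=100\epsilon/H\le1/4$ and $q=\lfloor(A-2)/4\rfloor\ge A/9$. Fix integers $W$ and $G=2^g$ with
\begin{equation}\label{eq:WG}
W\ge\Lambda/(2C),\qquad WG\le S-2 .
\end{equation}

\begin{itemize}
\item \emph{States.} There are $W$ lanes, each a copy of $\{0,1\}^g$. All other states are absorbing. Two of them are called good and bad. The reward is $1$ in the good state and $0$ elsewhere.
\item \emph{Initial distribution.} Mass $1/2$ is uniform on the lane states, and mass $1/4$ is uniform on the absorbing states. The good and bad states each receive a further $1/8$.
\item \emph{Actions.} An action is a pair $(x,\ell)$ with a bit $x\in\{0,1\}$ and a label $\ell\in\{0,\pm1,\dots,\pm q\}$. Leftover actions are copies of $(0,0)$.
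\item \emph{Transitions.} Each lane triple $i$ has a bias $\beta_i\in[-\tau,\tau]$. The process exits to the good state with probability $(\frac12+\beta_i)/H$, and to the bad state with probability $(\frac12-\beta_i)/H$. Otherwise it stays in its lane, appends the bit $x$ to the state, and drops the oldest bit.
\item \emph{Behavior policy.} In absorbing states, $\mu$ is uniform. In lane states it first gives probability $p=2eWG/\Lambda$ to each action. Since $Ap\le1/2$, the remaining probability can be assigned to $(0,0)$ and $(1,0)$ so that the bit is uniform.
\end{itemize}

Under every policy, each lane has probability $\lambda_h/W$ at step $h$, where
\[
\lambda_h=\tfrac12(1-1/H)^{h-1}\in\big[\tfrac1{2e},\tfrac12\big].
\]
Under $\mu$ the state is uniform within each lane. So every lane triple has $d_i^\mu\ge1/\Lambda\ge d_m$ and $d_i^\pi/d_i^\mu\le\Lambda/(2W)\le C$. Triples with a nonzero label have $d_i^\mu=2e\lambda_h/\Lambda\le e/\Lambda$. Absorbing triples have $d_i^\mu\ge1/(4SA)$ and $d_i^\pi/d_i^\mu\le8A$. Every choice of biases therefore gives an instance in $\cM(C,d_m)$.

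For lane triples, $d_i^\pi$ does not depend on the biases. There is a constant $v_0$, independent of the policy and the biases, such that
\begin{equation}\label{eq:value}
v^\pi=v_0+\sum_{i=(h,s,a)\text{ in a lane}}\frac{H-h}H\,d_i^\pi\beta_i .
\end{equation}
Put $\rho_h=\lambda_h(H-h)/H$. Since $g\le H/4$ and $H\ge8$,
\begin{equation}\label{eq:rho}
\sum_{h>g}\rho_h\ge\frac{(H-g)(H-g-1)}{4eH}\ge\frac H{24}.
\end{equation}

\subsection{Proof of part (a)}

Take $W=\lceil\Lambda/(2C)\rceil$, and let $G$ be the largest power of two allowed by \eqref{eq:WG}. Then $W\le\Lambda/C$ and $WG\ge S/4$.

\textbf{Step 1: the hypotheses.}
In $I_0$, actions with label $0$ have bias $\tau/2$, and all others have bias $0$. This instance is stationary.

To draw an alternative, choose for each lane uniform bits $x_{1-g},\dots,x_H$ and uniform nonzero labels $\ell_1,\dots,\ell_H$, all independently. At step $h$ and state $(x_{h-g},\dots,x_{h-1})$ of that lane, set $\vartheta_i=1$ for action $(x_h,\ell_h)$ and $\vartheta_i=-1$ for action $(x_h,-\ell_h)$. Set $\vartheta_i=0$ elsewhere. The instance $I_\vartheta$ adds $\tau\vartheta_i$ to the biases of $I_0$.

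\textbf{Step 2: no policy is good for both.}
For a policy $\pi$, let $\phi$ be the sum of $d_i^\pi(H-h)/H$ over lane triples with nonzero label. Let $v_0^\star$ be the optimal value of $I_0$. By \eqref{eq:value}, $\pi$ has value $v_0^\star-\phi\tau/2$ in $I_0$, and at most $v_0^\star+\phi\tau/2$ in $I_\vartheta$.

In $I_\vartheta$, consider the policy that plays $(x_h,0)$ for $h\le g$ and $(x_h,\ell_h)$ afterwards. It is on the hidden path from step $g+1$ until it exits. By \eqref{eq:rho}, its value is at least $v_0^\star+H\tau/48$. The suboptimalities of $\pi$ in $I_0$ and $I_\vartheta$ thus sum to at least $H\tau/48>2\epsilon$.

Let $\mathcal E$ be the event that the learner returns a policy that is $\epsilon$-optimal in $I_0$. Soundness and completeness give $\P_0(\mathcal E)\ge0.8$. Soundness gives $\P_\vartheta(\mathcal E)\le0.1$ for every $\vartheta$. The total variation distance between $\P_0$ and the mixture $\E_\vartheta\P_\vartheta$ is therefore at least $0.7$, and so
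\begin{equation}\label{eq:chi}
1+\chi^2(\E_\vartheta\P_\vartheta\,\|\,\P_0)\ge1+4(0.7)^2>e .
\end{equation}

\textbf{Step 3: the second moment.}
An episode exits its lane at most once. Its likelihood ratio is $1\pm2\tau\vartheta_i$ if it exits from triple $i$, and $1$ if it does not exit. Under $I_0$ the two signs are equally likely whenever the label is nonzero. With $\vartheta'$ an independent copy of $\vartheta$,
\[
1+\chi^2=\E\Big(1+\frac{4\tau^2}H\sum_id_i^\mu\vartheta_i\vartheta_i'\Big)^n
\le\E\exp\Big(\frac{4n\tau^2}H\sum_id_i^\mu\vartheta_i\vartheta_i'\Big).
\]
Put $\gamma=8en\tau^2/(H\Lambda)$, and suppose $\gamma\le1/2$. Condition on the bits of $\vartheta$ and $\vartheta'$. A given lane and step $h$ contribute to the exponent only if the two windows $(x_{h-g},\dots,x_h)$ agree. In that case the contribution is $+\gamma_h$ or $-\gamma_h$ with probability $1/(2q)$ each, for some $\gamma_h\le\gamma$, and is zero otherwise. These contributions are conditionally independent. Each has exponential moment at most
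\[
1+(\cosh\gamma-1)/q\le1+\eta,\qquad\eta:=\gamma^2/q\le1/4 .
\]
Let $M$ be the number of agreeing windows in one lane. The lanes are independent, so $1+\chi^2\le[\E(1+\eta)^M]^W$.

\textbf{Step 4: the overlap of two paths.}
Expand $(1+\eta)^M$ as a sum over sets of steps. The set $\{h_1<\dots<h_k\}$ has expected contribution
\[
\eta^k\,2^{-(g+1)}\prod_{j<k}2^{-\min\{h_{j+1}-h_j,\;g+1\}} .
\]
Cut the set into clusters at all gaps of length at least $g+1$. The contribution is then a product over clusters. The total weight of all clusters that begin at a given step is at most
\[
\frac{\eta}{2G}\sum_{k\ge0}\Big(\eta\sum_{t\ge1}2^{-t}\Big)^k=\frac{\eta}{2G(1-\eta)}\le\frac\eta G .
\]
At most one cluster begins at each step. Hence $\E(1+\eta)^M\le(1+\eta/G)^H$, and
\[
1+\chi^2\le\exp\Big(\frac{\gamma^2HW}{qG}\Big).
\]

\textbf{Step 5: conclusion.}
By \eqref{eq:chi}, either $\gamma>1/2$ or
\[
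\gamma^2>\frac{qG}{HW}=\frac{q\cdot WG}{HW^2}\ge\frac{SA\,C^2}{36H\Lambda^2}.
\]
Substituting $n=\gamma H\Lambda/(8e\tau^2)$ and $\tau=100\epsilon/H$ proves (a).\qed

\subsection{Proof of part (b)}

Take $G=1$ and $W=S-2$, which satisfy \eqref{eq:WG}. For $\vartheta\in\{\pm1\}^W$, give the labels $\pm1$ in lane $l$ the biases $\pm\tau\vartheta_l$ at every step. Give all other labels bias zero. These instances are stationary.

For a policy, let $t_l\in[-1,1]$ be the probability of label $1$ minus that of label $-1$, conditional on being in lane $l$, averaged over steps with weights proportional to $\rho_h$. It does not depend on $\vartheta$. By \eqref{eq:value} and \eqref{eq:rho}, the suboptimality of the policy is at least
\[
\frac{\tau H}{24W}\sum_l(1-\vartheta_lt_l).
\]
For an $\epsilon$-optimal policy, the sign of $t_l$ therefore differs from $\vartheta_l$ in at most a fraction $0.24$ of the lanes. A sound and complete learner thus estimates $\vartheta$ with expected error fraction at most $0.44$. By Assouad's lemma, two instances that differ in one lane have data distributions at total variation distance at least $0.12$.

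An episode exits that lane through label $\pm1$ with probability at most $4e/\Lambda$. Each such exit contributes at most $16\tau^2$ to the Kullback--Leibler divergence. Pinsker's inequality gives $n\tau^2/\Lambda\gtrsim1$.\qed

\section{Proof of Theorem~\ref{thm:candidate}}\label{app:candidate}

\textbf{The test.}
Let $Q$ be the optimal $Q$-function of $\bar I$. Define $X_i$ and $b_i$ by \eqref{eq:defs} in the true instance. For one episode, let $\mathbf 1_i$ indicate a visit to $i=(h,s,a)$, and put $\xi_i=\mathbf 1_iX_i(s_{h+1})/H\in[-1,1]$. Let $p_i$ and $\bar p_i$ be the means of $\xi_i^2$ under the true instance and under $\bar I$. Define
\[
\omega_i=\bar p_i+\frac1{CD},\qquad
\Phi_i=\frac{\xi_i}{\sqrt{\omega_i}},\qquad
\Psi_i=\frac{\xi_i^2-\bar p_i}{\sqrt{\omega_i}} .
\]
The true means of $\Phi$ and $\Psi$ have entries
\[
\theta_i=\frac{d_i^\mu b_i}{H\sqrt{\omega_i}},\qquad\psi_i=\frac{p_i-\bar p_i}{\sqrt{\omega_i}} .
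\]
Let $\alpha=\epsilon/(100H)$ and $n'=\lceil12C\sqrt D/\alpha^2\rceil$. Form $2R$ groups of $n'$ episodes, and average $\Phi$ and $\Psi$ within each group. Let $T_\Phi$ and $T_\Psi$ be the resulting estimates of $\|\theta\|^2$ and $\|\psi\|^2$ from Lemma~\ref{lem:quad}. Return $\pi_Q$ if $CT_\Psi\le1$ and $CT_\Phi\le\alpha^2$. Otherwise abstain.

\textbf{Step 1: covariances.}
Put $y=\sqrt C\|\psi\|$ and $z=\sqrt C\|\theta\|$. Since $p_i/\omega_i\le1+\sqrt{CD}\,|\psi_i|$,
\[
F:=\Big(\sum_i(p_i/\omega_i)^2\Big)^{1/2}\le\sqrt D\,(1+y).
\]
Apply Lemma~\ref{lem:frob}(b) to the vector with entries $\xi_i^2/\sqrt{\omega_i}$. As $\E\xi_i^4\le p_i$, this gives $\|\Cov\Psi\|_F\le\sqrt HF$.

Next write $\Phi=\Phi'+\Phi''$ with $\Phi''_i=\mathbf 1_ib_i/(H\sqrt{\omega_i})$. The entries of $\Phi'$ are centered and uncorrelated. Indeed, two entries at the same step have product zero, and an entry at a later step has conditional mean zero given the past. Their variances are at most $p_i/\omega_i$, so $\|\Cov\Phi'\|_F\le F$.

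Since $|b_i|\le H$, we have $\E(\Phi_i'')^2\le|\theta_i|/\sqrt{\omega_i}\le\sqrt{CD}\,|\theta_i|$. Lemma~\ref{lem:frob}(b) gives $\|\Cov\Phi''\|_F\le\sqrt{HD}\,z$. By Lemma~\ref{lem:frob}(a),
\[
\|\Cov\Phi\|_F\le2\sqrt D\,\big(1+y+\sqrt Hz\big).
\]

\textbf{Step 2: what acceptance implies.}
We have $\sqrt H\alpha\le1$. By Lemma~\ref{lem:quad}, with probability at least $1-\delta$,
\[
|CT_\Psi-y^2|\le\tfrac12y^2+1+y,\qquad
|CT_\Phi-z^2|\le\tfrac12z^2+\alpha^2(1+y)+\alpha z .
\]
If the true instance is $\bar I$, then $y=z=0$ and the test accepts. In general, acceptance implies $y^2/2\le2+y$, so $y\le4$. It then implies $z^2/2\le6\alpha^2+\alpha z$, so $z\le5\alpha$.

\textbf{Step 3: soundness.}
Let $B=\max_\pi\sum_id_i^\pi|b_i|$, let $\pi$ attain the maximum, and put $\varrho_i=d_i^\pi/d_i^\mu\le C$, with $0/0=0$. Cauchy--Schwarz gives
\[
B=H\sum_i\varrho_i\sqrt{\omega_i}\,|\theta_i|\le Hz\Big(\sum_i\varrho_i\omega_i\Big)^{1/2}.
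\]
The identity $\omega_i=p_i+1/(CD)-\psi_i\sqrt{\omega_i}$ implies $\omega_i\le2p_i+2/(CD)+\psi_i^2$. By \eqref{eq:var} and $b_i^2\le H|b_i|$,
\[
\sum_i\varrho_ip_i=H^{-2}\sum_id_i^\pi P_iX_i^2\le2+5B/H .
\]
Hence $\sum_i\varrho_i\omega_i\le6+y^2+10B/H\le22+10B/H$. It follows that $(B/H)^2\le25\alpha^2(22+10B/H)$, and so
\[
B/H\le5\sqrt{22}\,\alpha+250\alpha^2\le26\alpha .
\]
By \eqref{eq:sandwich}, $v^\star-v^{\pi_Q}\le52H\alpha<\epsilon$.\qed

\section{Proofs for Section~\ref{sec:disc}}\label{app:disc}

\subsection{Proof of Theorem~\ref{thm:gen}}

We check randomly chosen steps at several precisions. This is Levin's work investment strategy from property testing \citep[see][]{goldreich}.

Let $\alpha=\epsilon/(24H\sqrt{\log_2(2H)})$. Run Stage 1 of OPPA with every $m_i$ equal to a large constant times $\iota/\alpha^2$, and put
\[
z_h=\max_{s,a}|b_{(h,s,a)}|/\sqrt{w_{(h,s,a)}} .
\]
If the MDP is stationary, \eqref{eq:stage1} gives $z_h\le\alpha/(4\sqrt H)$ for all $h$.

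For each power of two $k\le H$, draw $\lceil2\iota H/k\rceil$ steps independently and uniformly. At each triple of a drawn step, take a large constant times $\iota k/\alpha^2$ fresh samples, and compute the empirical versions $\widehat b_i,\widehat w_i$ of $b_i,w_i$. Abstain if $|\widehat b_i|>\alpha\sqrt{\widehat w_i/k}$ for any of them. Otherwise return $\pi_Q$. The total number of calls is $\widetilde O(HSA/\alpha^2)$, as claimed.

By Lemma~\ref{lem:conc}, all these estimates satisfy $|\widehat b_i-b_i|\le\frac14\alpha\sqrt{w_i/k}$ and $w_i/2\le\widehat w_i\le2w_i$. Thus a stationary MDP passes every check. In any MDP, a step with $z_h>2\alpha/\sqrt k$ fails the check at level $k$ if it is drawn. If there are at least $k$ such steps, one is drawn with probability at least $1-e^{-2\iota}$. The failure probabilities of all these events sum to at most $\delta$.

Outside the failure events, acceptance implies that the $k$-th largest $z_h^2$ is at most $4\alpha^2/k$ for each power of two $k\le H$. Summing over dyadic blocks of ranks gives $\sum_hz_h^2\le4\alpha^2\log_2(2H)$. Lemma~\ref{lem:res} shows that $\pi_Q$ is $\epsilon$-optimal.\qed

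\subsection{Proof of Proposition~\ref{prop:online}}

We adapt the construction of \citet{domingues}. The process starts in a waiting state. Action $1$ stays there, and the other actions lead to the root of a complete binary tree, which the agent descends deterministically. Take the largest tree that leaves room for the waiting state and two absorbing states, good and bad. It has at least $S/8$ leaves.

At a leaf, the process moves to the good state with probability $1/2+\beta_i$, and otherwise to the bad state. The reward is $1$ in the good state at steps $h>H/2$, and $0$ otherwise. Let $\tau=100\epsilon/H$. In the stationary reference MDP, $\beta_i=\tau/2$ for action $1$, and $\beta_i=0$ for the other actions.

There are $\Omega(HSA)$ reachable leaf triples with $h\le H/2$ and $a\ne1$. An episode visits at most one of them. So, in the reference MDP, some such triple $i$ has $O(n/(HSA))$ expected visits. Let the alternative set $\beta_i=\tau$ at this triple alone. By the chain rule, the Kullback--Leibler divergence between the two interaction histories is $O(n\tau^2/(HSA))$.

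A policy that visits $i$ with probability $\phi$ loses at least $\phi\tau H/4$ in the reference MDP, and at least $(1-\phi)\tau H/4$ in the alternative. These losses sum to more than $2\epsilon$. As in Step 2 of Appendix~\ref{app:lower}, the two histories must be at total variation distance at least $0.7$. Pinsker's inequality gives $n\gtrsim HSA/\tau^2$.\qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

Split the data into three parts. On the first, run Stage 1 of OPPA with the allocation of Case 1. Under stationarity its policy has suboptimality $\widetilde O(\sqrt{H^2/(nd_m)})$, by \eqref{eq:stage1} and Lemma~\ref{lem:res}. On the second part, run the learner for general MDPs from \citet[Theorem 3.3]{ybw-b}. If either run lacks data, it returns an arbitrary policy.

Use the third part to evaluate both policies, by the plug-in method of \citet{yw20}. For a fixed policy $\pi$, take $m$ initial states and $m$ draws from each triple, and let $\widehat v^\pi$ be its value in the unpooled empirical MDP. Then
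\[
\widehat v^\pi-v^\pi=(\widehat\nu-\nu)V_1^\pi+\sum_i\widehat d_i^\pi(\widehat P_i-P_i)V^\pi_{h+1}.
\]
The empirical occupancy $\widehat d_i^\pi$ depends only on earlier steps, so the terms are centered and uncorrelated. Also $\E(\widehat d_i^\pi)^2\le\E\widehat d_i^\pi=d_i^\pi$. The law of total variance gives $\sum_id_i^\pi\Var_{P_i}(V_{h+1}^\pi)\le H^2$. The mean squared error is therefore at most $2H^2/m$ in every MDP.

Take the median of $O(\log(1/\delta))$ such estimates, obtained from episodes as in Appendix~\ref{app:episodes}. This evaluates both policies to accuracy $\widetilde O(\sqrt{H^2/(nd_m)})$. Return the policy with the larger estimate.\qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:conc}
Let $f$ be a fixed function with values in $[0,H]$. Let $\widehat p$ be the empirical distribution of $N$ independent draws whose distributions have average $p$. Put $w=\Var_pf+H$ and $\widehat w=\Var_{\widehat p}f+H$. If $N\ge c_5H\iota$, then with probability at least $1-e^{-10\iota}$,
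\[
|(\widehat p-p)f|\lesssim\sqrt{w\iota/N}\qquad\text{and}\qquad w/2\le\widehat w\le2w .
\]
\end{lemma}

\begin{proof}
The average variance of $f$ over the draws is at most $\Var_pf$. Bernstein's inequality gives the first claim, since $H\iota/N\le\sqrt{H\iota/N}$. Now let $f_2=(f-pf)^2\in[0,H^2]$. Bernstein's inequality gives $|(\widehat p-p)f_2|\le\frac14pf_2+O(H^2\iota/N)$. The second claim follows from $\Var_{\widehat p}f=\widehat pf_2-((\widehat p-p)f)^2$ when $c_5$ is large.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $Y_1,Y_1',\dots,Y_R,Y_R'$ be i.i.d.\ random vectors with mean $\theta$ and covariance $\Sigma$, where $R\ge8\log(8/\delta)$. Let $T$ be a median of the numbers $\langle Y_k,Y_k'\rangle$. With probability at least $1-\delta/8$,
\[
\big|T-\|\theta\|^2\big|\le\tfrac12\|\theta\|^2+6\|\Sigma\|_F .
\]
\end{lemma}

\begin{proof}
Put $F=\|\Sigma\|_F$. Each inner product has mean $\|\theta\|^2$ and variance $F^2+2\theta^\top\Sigma\theta\le F^2+2F\|\theta\|^2$. By Chebyshev's inequality, with probability at least $3/4$ it deviates from its mean by at most $2F+2\sqrt{2F}\|\theta\|\le6F+\frac12\|\theta\|^2$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-R/8}$.
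\end{proof}

\begin{lemma}\label{lem:frob}
Let $Z$ and $Z'$ be square-integrable random vectors indexed by triples.
\begin{enumerate}
\item[(a)] $\|\Cov(Z\pm Z')\|_F\le2\|\Cov Z\|_F+2\|\Cov Z'\|_F$.
\item[(b)] If $Z$ has at most one nonzero entry at each step, then $\|\Cov Z\|_F\le\big(H\sum_i(\E Z_i^2)^2\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Frobenius norm is monotone on positive semidefinite matrices. Part (a) then follows from $\Cov(Z\pm Z')\preceq2\Cov Z+2\Cov Z'$.

For (b), write $\E ZZ^\top=UU^\top$, and let $U_h$ consist of the rows of $U$ at step $h$. Then
\[
\|\Cov Z\|_F\le\|UU^\top\|_F=\Big\|\sum_hU_h^\top U_h\Big\|_F\le\sum_h\|U_hU_h^\top\|_F .
\]
Each $U_hU_h^\top$ is diagonal, with entries $\E Z_i^2$. Cauchy--Schwarz over $h$ completes the proof.
\end{proof}

\end{document}
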